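\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\End}{End}

\title{Optimal matrix sizes in closed formulae for centralities\\
with local walk rules on temporal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

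\begin{document}
\maketitle

\begin{abstract}
On a temporal network with $n$ nodes, classical $f$-centralities and
nonbacktracking Katz centrality have node-level formulae, which involve only
$n\times n$ block matrices. We determine how far this phenomenon extends. We
consider every local rule, that is, every weighting of walks by a finite
automaton that compares each node with the previous $k$. We allow all exact
formulae that are built from the time-evolving adjacency matrix by block
operations, are defined at the empty network, and do not depend on the number of
time frames. To each rule that admits arbitrarily long walks we attach two
integers $\lambda\le\lambda^*$, computable when the rule has rational data.
Suppose that no Taylor coefficient of $f$ vanishes. If $f$ is rational, then in
an optimal formula made of sums, products and inverses, the orders of nested
inverses add up to $\Theta(n^{\lambda})$. If $f$ is entire, then matrix functions
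of order $\Theta(n^{\lambda^*})$ are necessary and sufficient, even when inverses
of any order are free. For nonbacktracking walks and any $f$ analytic at the
origin, a node-level formula exists if and only if $f$ is rational. The
lower bounds rest on results about noncommutative power series, which we prove in
an appendix.
\end{abstract}

\noindent\textbf{Key words.} temporal network, $f$-centrality, nonbacktracking
walk, Ihara--Bass formula, inversion height, noncommutative power series

\section{Introduction}

A temporal network is commonly modelled as a sequence of weighted graphs, or time
frames, on the same $n$ nodes. Many centrality measures for such a network score
a node by adding up the time-respecting walks that leave it. Giving a walk of
length $L$ the weight $t^L$ yields dynamic Katz centrality \cite{GPHE}. The weight
$c_Lt^L$ yields the $f$-centrality associated with $f(z)=\sum_Lc_Lz^L$
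\cite{AHNW22}, the exponential being the usual choice.

It is often desirable to discard, or to downweight, walks that quickly return to
a node. This leads to nonbacktracking \cite{AGHN,AHNW24}, backtrack-downweighted
\cite{AHN21,Bartholdi} and non-cycling \cite{AHN20} centralities. A walker who
remembers $k$ nodes has about $n^k$ states, so the obvious formulae involve very
large matrices. For nonbacktracking walks, however, the Ihara--Bass identity
\cite{Bass} brings the order down from $n^2$ to $n$. On static unweighted graphs
the same saving is available for general $f$ \cite{AGHN}, and functions of the
line graph have recently been reduced to the node level as well \cite{LineGraph}.

For weighted temporal networks, the methods of \cite{AHNW22,AHNW24} work at the
edge level. Noferini, Vrontos and Wood \cite{NVW} found node-level formulae in two
cases: unconstrained walks with any $f$, and nonbacktracking walks with
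$f(z)=1/(1-z)$. Their work leaves out the combination of the two, such as the
nonbacktracking exponential. More broadly, one would like to know which rules and
which functions admit a reduction of this kind, and how large it can be.

We answer these questions for all \emph{local rules}. Expanding a rule by
inclusion--exclusion gives a family of set partitions. From this family we read
off two integers, the \emph{resolvent level} $\lambda$ and the \emph{function
level} $\lambda^*$. Suppose that the rule admits arbitrarily long walks and that
no $c_L$ vanishes. For rational $f$, we construct a formula with boundedly many
layers of inverses of order $O(n^\lambda)$. We also prove that, in any formula
made of sums, products and inverses, the orders of some nested inverses add up to
$\Omega(n^\lambda)$. For entire $f$, matrix functions of order $O(n^{\lambda^*})$
suffice. Conversely, every formula applies a matrix function of order
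$\Omega(n^{\lambda^*})$, whatever analytic functions it uses, however it nests
them, and however large its inverses are.

Nonbacktracking walks have $(\lambda,\lambda^*)=(1,2)$, and here we prove more.
Let the underlying graph be connected, of minimum degree at least two, and not a
cycle, with edge set $E$. For every non-rational $f$, a matrix function of order
at least $|E|-n+1$ is then unavoidable. Thus the case missing from \cite{NVW} has
no node-level formula. The obstruction is the eigenvalue $1$ of the Hashimoto
matrix, which is part of the trivial factor in the Ihara--Bass identity.

These statements concern closed formulae of the type used in \cite{NVW}: they are
exact, they are defined at the empty network, and they handle time only through
matrix algebra on $N\times N$ blocks, in the same way for every number $N$ of
frames. They may be of any length and may depend on $n$ arbitrarily. We make no
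claim about running times, about approximations, or about formulae valid only for
static or unweighted networks.

The closest earlier lower bound is due to Reutenauer \cite{Reut}, who showed that
the entries of the inverse of a generic noncommutative $n\times n$ matrix have
inversion height $n$. This is essentially the case of unconstrained Katz
centrality. His method, a linear analogue of Eggan's cycle rank \cite{Eggan},
relates the height of a rational series to its minimal representation (see also
\cite[Ch.~4]{BR}), and Lemma~\ref{lem:width} is a variant of it. The new
ingredients here are the determination of the growth in $n$ for every rule, and a
lower bound that tolerates matrix functions. The principle that complexity can be
read from the support of an inclusion--exclusion expansion is familiar from
subgraph counting \cite{CDM}. We also borrow weighted register automata
\cite{BKM}, colour coding \cite{AYZ}, and the leading-term argument of Dvir and
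Shpilka \cite{DS}.

Section~\ref{sec:bg} defines rules and formulae. Section~\ref{sec:main} introduces
the two levels and proves the classification, Theorem~\ref{thm:main}.
Section~\ref{sec:nbt} treats nonbacktracking walks (Theorem~\ref{thm:nbt}) and
other examples. The algebraic tools, which do not involve networks, are collected
in Appendix~\ref{app}.

\section{Background}\label{sec:bg}

\subsection{Time-evolving networks and local rules}

A \emph{time-evolving network} on $[n]=\{1,\dots,n\}$ is a sequence of nonnegative
$n\times n$ adjacency matrices $A_{[1]},\dots,A_{[N]}$. Directed edges and loops
are allowed. Fix $k\ge1$. For a sequence of nodes $v=v_0\cdots v_L$, put
\[
D_s(v)=\{d\in[k]: d\le s,\ v_{s-d}=v_s\}.
\]

\begin{definition}[Local rule]
A \emph{local rule of range $k$} is a function
\[
\omega(v)=\alpha\,\phi(D_1(v))\cdots\phi(D_L(v))\,\beta,
\]
where the row vector $\alpha$, the column vector $\beta$ and the matrices
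$\phi(D)\in\C^{q\times q}$, $D\subseteq[k]$, do not depend on $n$. The rule is
\emph{nondegenerate} if it is nonzero on arbitrarily long sequences of positive
integers.
\end{definition}

Any finite list of forbidden or downweighted patterns of repeated nodes defines a
local rule. For nonbacktracking walks, $k=2$, $q=\alpha=\beta=1$, and $\phi(D)$ is
$0$ if $2\in D$ and $1$ otherwise. Throughout, $f(z)=\sum_Lc_Lz^L$ is analytic at
the origin.

\begin{definition}[Centrality]
For small $t>0$, the \emph{$(\omega,f)$-centrality} of node $i$ is
\[
x_i(t)=\sum_{L\ge0}c_Lt^L\sum_{\substack{v\in[n]^{L+1}\\ v_0=i}}\omega(v)
\sum_{1\le\tau_1\le\dots\le\tau_L\le N}\ \prod_{s=1}^L(A_{[\tau_s]})_{v_{s-1}v_s}.
\]
The case $f(z)=1/(1-z)$ is called \emph{Katz centrality} for $\omega$.
\end{definition}

Let $\mathsf a_{ij}$ be the upper triangular $N\times N$ matrix whose
$(\tau,\tau')$ entry is $t(A_{[\tau']})_{ij}$ for $\tau\le\tau'$. Up to a
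simultaneous permutation of rows and columns, the block matrix $(\mathsf a_{ij})$
is $t$ times the time-evolving adjacency matrix of \cite{NVW}. In noncommuting
letters $a_{ij}$, define
\begin{equation}\label{eq:Psi}
\Psi_i=\sum_{L\ge0}c_L\sum_{v:\,v_0=i}\omega(v)\,a_{v_0v_1}\cdots a_{v_{L-1}v_L}.
\end{equation}
Multiplying out gives $x_i(t)=\be_1^T\Psi_i(\mathsf a)\bone$, where $\bone$ is the
vector of all ones.

\subsection{Closed formulae}

\begin{definition}[Formula]\label{def:formula}
A \emph{formula} is a finite program that starts from the letters and the complex
constants. Each step adds or multiplies two earlier quantities, or arranges
earlier quantities into a square matrix $M$ and produces the entries of $M^{-1}$
or of $g(M)$. Let $M_0$ be the value of $M$ when all letters vanish. For an
inverse we require $M_0$ to be invertible. For a matrix function, $g$ may be any
function analytic near the spectrum of $M_0$.

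Letters and constants have \emph{height} $0$. A sum or product has the larger of
the heights of its operands. If $M$ has order $m$, the height of the entries of
$M^{-1}$ or $g(M)$ is $m$ plus the largest height of an entry of $M$. The height
of a formula is the largest height occurring in it. Its \emph{function order} is
the largest order of $M$ in a step $g(M)$. If there is no such step, the function
order is $0$ and the formula is \emph{rational}.
\end{definition}

Every quantity in a formula has an expansion as a noncommutative power series. It
can also be evaluated at $a_{ij}=\mathsf a_{ij}$ for small $t$, and the Taylor
series in $t$ of the result is obtained by substituting in the expansion. A matrix
of order $m$ then becomes an $mN\times mN$ matrix. A formula with outputs
$X_1,\dots,X_n$ \emph{computes} the centrality if
$\be_1^TX_i(\mathsf a)\bone=x_i(t)$ for all $i$, all $N$, all networks and all
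small $t$. A family of formulae, one for each $n$, is \emph{node-level} if its
height is $O(n)$.

\begin{example}\label{ex:known}
The formula of \cite{NVW} for unconstrained walks applies $f$ to the matrix
$(a_{ij})$ and has height $n$. Their nonbacktracking Katz formula takes the row
sums of $\Phi^{-1}$, where
\[
\Phi_{ij}=\delta_{ij}\Big(1+\sum_la_{il}z_{li}\Big)-z_{ij},\qquad
z_{ij}=a_{ij}(1-a_{ji}a_{ij})^{-1}.
\]
It is rational and has height $n+1$. The edge-level method applies $(f(z)-c_0)/z$
to the matrix, indexed by directed edges, that has $a_{jl}$ in position
$((i,j),(j,l))$ for $l\ne i$. Its function order is the number of directed edges.
\end{example}

\begin{lemma}\label{lem:formal}
A formula computes the centrality if and only if $X_i=\Psi_i$ as power series for
all $i$.
\end{lemma}
\begin{proof}
Sufficiency is clear. For necessity, take $N=L\ge1$. For any series $X$, the
coefficient of $t^L\prod_{s=1}^L(A_{[s]})_{i_sj_s}$ in $\be_1^TX(\mathsf a)\bone$
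is the coefficient of $a_{i_1j_1}\cdots a_{i_Lj_L}$ in $X$. The empty network
gives the constant term.
\end{proof}

The same proof applies to undirected networks supported on a fixed graph, with one
letter $a_{ij}=a_{ji}$ for each edge.

\section{Optimal formulae for local rules}\label{sec:main}

In this section $\omega$ is a nondegenerate local rule of range $k$. Implied
constants may depend on $\omega$ and $f$, but not on $n$.

\subsection{The two levels of a rule}

A partition $\pi$ of the positions $\{0,\dots,L\}$ is \emph{local} if consecutive
elements of each block differ by at most $k$. We write $v\models\pi$ if $v$ is
constant on each block.

Write $\phi(D)=\sum_{F\subseteq D}\hat\phi(F)$. Given $F=(F_1,\dots,F_L)$ with
$F_s\subseteq[\min(k,s)]$, let $\pi(F)$ be the partition into components of the
graph with edges $\{s-d,s\}$, $d\in F_s$. It is local, and $v\models\pi(F)$ if and
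only if $F_s\subseteq D_s(v)$ for all $s$. Therefore
\begin{equation}\label{eq:expand}
\omega(v)=\sum_{\pi:\,v\models\pi}\hat\omega(\pi),\qquad
\hat\omega(\pi):=\sum_{F:\,\pi(F)=\pi}\alpha\,\hat\phi(F_1)\cdots\hat\phi(F_L)\,\beta .
\end{equation}
By M\"obius inversion, the first identity determines $\hat\omega$. The
\emph{support} of the rule is the set of $\pi$ with $\hat\omega(\pi)\neq0$. A
block $B$ is \emph{open} at $s$ if $\min B\le s\le\max B$.

When we sum over $v\models\pi$ from left to right, we must remember one node for
each open block. A block that stays open for a very long time is only a parameter
of the computation. The next definition counts the blocks that keep being
replaced.

\begin{definition}[Relay]
A \emph{relay of length $J$} in $\pi$ consists of positions $s_0<\dots<s_J$, called
marks, and a set $\cB$ of blocks, none of which contains $0$, contains $L$, or is
open at two marks. A position is \emph{$r$-covered} if at least $r$ blocks of $\cB$
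are open at it. The relay is \emph{$r$-thick} if every position in $[s_0,s_J]$ is
$r$-covered. It is \emph{intermittently $r$-thick} if each interval
$[s_{j-1},s_j]$ contains $J+1$ consecutive $r$-covered positions.
\end{definition}

\begin{definition}[Levels]
The \emph{resolvent level} $\lambda$ is the largest $r\ge0$ such that the
partitions in the support contain $r$-thick relays of every length. The
\emph{function level} $\lambda^*$ is defined in the same way with intermittently
$r$-thick relays.
\end{definition}

\begin{lemma}\label{lem:levels}
We have $0\le\lambda\le\lambda^*\le k$. If $k\ge2$, then $\lambda\le k-1$.
\end{lemma}
\begin{proof}
The value $r=0$ qualifies by nondegeneracy. Keeping every $J$-th mark of an
$r$-thick relay of length $J^2$ gives an intermittently $r$-thick relay of length
$J$. Every block open at $s$ meets $[s,s+k-1]$, so $\lambda^*\le k$. Finally, in a
$1$-thick relay some block ends at a position $s\in[s_0,s_1)$. If $k\ge2$, every
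block open at $s+1$ then meets $[s+1,s+k-1]$.
\end{proof}

\subsection{Constructing formulae}

The \emph{code} of a local partition is the word $d_0\cdots d_{L-1}$, where $d_s$
is the distance from $s$ to the next element of its block, or $0$ if there is none.
We say that a block open at $s$ occupies \emph{register} $j$ if its first element
not smaller than $s$ is $s+j$. Thus $0\le j<k$, and register $0$ is always
occupied. The passage from $s$ to $s+1$ depends only on $d_s$. Each register
$j\ge1$ moves to $j-1$. Register $0$ moves to $d_s-1$, or is erased if $d_s=0$. If
register $0$ is now vacant, a new block is created in it.

We use B\"uchi's theorem \cite{Buchi}: a set of words defined in monadic
second-order logic is accepted by a deterministic finite automaton, which can be
constructed from the definition. In this logic one can express that two positions
of a code lie in the same block, and one can represent a set of blocks by its
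union. Hence, for fixed $r$ and $J$, the existence of either kind of relay is
definable. So is the statement that $\pi(F)$ has a given code.

Take either $r=\lambda$ and thick relays, or $r=\lambda^*$ and intermittently thick
relays. Choose $J$ such that no partition in the support has a relay of that kind
with thickness $r+1$ and length $J$. Call these relays \emph{forbidden}.

\begin{lemma}\label{lem:control}
There is a finite weighted automaton, independent of $n$, that gives the weight
$\hat\omega(\pi)$ to the code of $\pi$ and has the following properties. Each state
determines the set of occupied registers. Every path extends to an accepting path.
Every accepting path spells the code of a partition with no forbidden relay.
\end{lemma}
\begin{proof}
Take a deterministic automaton that reads the pairs $(d_{s-1},F_s)$ and checks that
$\pi(F)$ has code $d_0\cdots d_{L-1}$ and no forbidden relay. Let it also record
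the occupied registers. Form its product with the weighted automaton
$(\alpha,\hat\phi,\beta)$, forget the labels $F_s$, and delete the states that lie
on no accepting path. The weights are correct by \eqref{eq:expand}.
\end{proof}

Let $\ell$ be the number of states. A \emph{configuration} is a state together with
a node in each occupied register. A transition of weight $\theta$ acts on
configurations by moving the nodes with their registers and putting an arbitrary
node in a newly created register. We label such a move by $\theta a_{ij}$, where
$i$ and $j$ are the nodes in register $0$ before and after it. Let $T$ be the
matrix, indexed by configurations, whose entries are the sums of these labels. The
lifts of an accepting path with partition $\pi$ correspond bijectively to the
sequences $v\models\pi$. So, by \eqref{eq:expand}, there are constant vectors
$\alpha_i$ and $\beta'$ with
\begin{equation}\label{eq:fT}
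\Psi_i=\alpha_i\,f(T)\,\beta'.
\end{equation}

Let $\cC$ be a set of states that induces a strongly connected subgraph, possibly a
single state with no loop. An occupied register at a state of $\cC$ is
\emph{transient} if some path in $\cC$ erases it, and \emph{permanent} otherwise.
A transition in $\cC$ maps permanent registers injectively to permanent registers.
By strong connectivity these maps are bijections. Consequently a block keeps its
status along paths in $\cC$, and the multiset of nodes in the permanent registers
is conserved. This multiset splits the configurations over $\cC$ into \emph{cells}.
Call a state \emph{light} if it has at most $r$ transient registers. A light state
has at most $k!\,n^r$ configurations in each cell.

\begin{lemma}\label{lem:light}
In the thick case, $\cC$ contains a light state. In the intermittently thick case,
every cycle in $\cC$ contains a light state.
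\end{lemma}
\begin{proof}
We may assume that $\cC$ has a transition. From any state there is a nonempty
closed path in $\cC$ that erases all its transient registers: erase them one after
another, and return. Call such a path a \emph{round}. Repeat a round $J+2$ times
and extend the result to an accepting path. Put marks at the ends of the first
$J+1$ repetitions, and let $\cB$ consist of the transient blocks open somewhere in
$[s_0,s_J]$. No transient block survives a whole round, so this is a relay of
length $J$. If no state is light, it is $(r+1)$-thick.

If some cycle has no light state, traverse it $J$ times and then follow a round.
The resulting path is again a round, and its relay is intermittently
$(r+1)$-thick. In each case Lemma~\ref{lem:control} is contradicted.
\end{proof}

\begin{proposition}\label{prop:up1}
Katz centrality for $\omega$ has a rational formula whose inverses have order at
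most $k!\,n^\lambda$ and are nested at most $\ell$ deep.
\end{proposition}
\begin{proof}
For any set $\cC$ of states, let $T_\cC$ be the corresponding principal submatrix
of $T$. We show by induction that $(I-T_\cC)^{-1}$ can be computed with such
inverses nested at most $|\cC|$ deep. If $\cC$ is not strongly connected, then
$I-T_\cC$ is block triangular. Its inverse is obtained by sums and products from
the inverses of the diagonal blocks.

Otherwise, choose a light state $p$ and put $\cC'=\cC\setminus\{p\}$. Apart from
$I-T_{\cC'}$, block elimination needs only the inverse of the Schur complement
\[
I-T_{pp}-T_{p\cC'}(I-T_{\cC'})^{-1}T_{\cC'p}.
\]
This matrix has constant term $I$. Since paths in $\cC$ stay in one cell, it is
block diagonal with blocks of order at most $k!\,n^\lambda$.
\end{proof}

\begin{proposition}\label{prop:up2}
For every $f$, the $(\omega,f)$-centrality has a formula of height
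$O(n^{\lambda^*})$ with no inverses and no nested matrix functions.
\end{proposition}
\begin{proof}
Use the cells and light states of the strongly connected components of the
automaton. Split the sum over paths in \eqref{eq:fT} according to the sequence of
cells visited. These cells lie over distinct components. For one such sequence,
keep only the moves within its cells and from each cell to the next, and require
paths to start in the first cell and end in the last. Let $Z$ be the set of
configurations in these cells that lie over light states. Then
$|Z|\le\ell\,k!\,n^{\lambda^*}$. By Lemma~\ref{lem:light}, a path that avoids $Z$
repeats no state.

Cutting paths at their visits to $Z$ shows that their sum, without the factors
$c_L$, is
\[
p_0+\sum_{i,j=0}^{\ell}p_i'\,(I-M_1-\dots-M_\ell)^{-1}p_j''.
\]
Here $p_0$ is a polynomial, and the rows $p_i'$, the columns $p_i''$ and the
$Z\times Z$ matrices $M_i$ are homogeneous of degree $i$. Let $H$ be the block
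companion matrix with first block row $(M_1,\dots,M_\ell)$ and identities on the
subdiagonal. The block $(H^j)_{11}$ is the part of degree $j$ of the displayed
inverse. Restoring the factors $c_L$ therefore gives a polynomial plus
\[
\sum_{i,j}p_i'\,\big(f_{i+j}(H)\big)_{11}\,p_j'',\qquad
f_l(z):=\sum_{j\ge0}c_{l+j}z^j .
\]
The matrix $H$ has order $\ell|Z|$ and nilpotent constant term, as required.
\end{proof}

\subsection{Lower bounds}

We use the terminology of Section~\ref{app:modules}. The plan is to substitute new
letters in \eqref{eq:Psi} so that each block of a relay becomes a memory location,
which is written when the block opens and read when it closes.

Let $C=\{0,\dots,k\}$ and $\nu=\lfloor n/(2k+2)\rfloor\ge1$. Keep $2(k+1)\nu$ of
the nodes, and name them by triples (colour, value, sign) in
$C\times[\nu]\times\{\pm1\}$. A word $\kappa_0\cdots\kappa_L$ of colours defines a
local partition, generated by joining positions of equal colour at distance at most
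$k$. The spans of two blocks of the same colour are then more than $k$ apart. Every
local partition arises in this way. Indeed, the intervals $[\min B,\max B+k]$ cover
no point more than $k+1$ times, so they can be properly coloured with $C$.

A \emph{template} is a colour word with $L\ge1$, together with a set $\cB$ of its
blocks that avoid $0$ and $L$. Let $O_s$ be the set of colours of the blocks of
$\cB$ open at $s$. Let $\Gamma$ be the directed multigraph on the subsets of $C$
with an arrow $(\kappa,O,\kappa',O')$ from $O$ to $O'$ whenever
$O\setminus O'\subseteq\{\kappa\}$ and $O'\setminus O\subseteq\{\kappa'\}$. This
arrow \emph{reads} $\kappa$ if $\kappa\in O\setminus O'$, and \emph{writes}
$\kappa'$ if $\kappa'\in O'\setminus O$. We identify a template with the path from
$\emptyset$ to $\emptyset$ whose $s$-th arrow is
$(\kappa_{s-1},O_{s-1},\kappa_s,O_s)$. The colour of $B\in\cB$ is written at step
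$\min B$ and read at step $\max B+1$. By B\"uchi's theorem, the templates are
accepted by a deterministic automaton. Let $Q$ be its number of states.

The new letters are \emph{filled arrows}: an arrow together with a value in $[\nu]$
for each colour that it reads or writes. A filling of a template is
\emph{consistent} if every block of $\cB$ is read with the value with which it was
written. For a template $u$ with partition $\pi$, put
\begin{equation}\label{eq:gamma}
\gamma(u)=\sum_{\pi'}\hat\omega(\pi')\,2^{|\cB|}(2\nu)^{|\pi'|-|\cB|},
\end{equation}
where $\pi'$ runs over the refinements of $\pi$ that keep $\min B$ and $\max B$
together for every $B\in\cB$. Put $\gamma(u)=0$ for all other words $u$ in the
arrows. Let $S$ be the series that has coefficient $\gamma(u)$ at each consistent
filling of a template $u$, and is zero elsewhere. As in the appendix, let
$S_f=\sum_wc_{|w|}S(w)w$.

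\begin{lemma}\label{lem:reduce}
A formula for the $(\omega,f)$-centrality gives a formula for $S_f$ whose height
and function order are at most $Q$ times as large. If the first is rational, so is
the second.
\end{lemma}
\begin{proof}
For a filling $b$ of $(\kappa,O,\kappa',O')$ and nodes $i,j$, define
$\epsilon_b(i,j)$ as follows. It is zero unless $i$ and $j$ are kept nodes of
colours $\kappa$ and $\kappa'$, the value of $i$ is the value read (if $b$ reads),
and the value of $j$ is the value written (if $b$ writes). Otherwise it is the
product of the sign of $i$ (if $b$ reads) and the sign of $j$ (if $b$ writes).
Substitute $a_{ij}\mapsto\sum_b\epsilon_b(i,j)\,b$ in $\sum_i\Psi_i$.

We compute the coefficient of a filled template from \eqref{eq:expand}. A local
partition $\pi'$ contributes only if its blocks are monochromatic, that is, if it
refines $\pi$. Suppose that it separates $\min B$ from $\max B$ for some $B\in\cB$.
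Then the block containing $\min B$ carries exactly one sign factor, and the sum
over its node vanishes. Otherwise, each $B\in\cB$ contributes $2$ if its two values
agree and $0$ if they do not, and every remaining block of $\pi'$ contributes
$2\nu$. Thus the coefficient agrees with that of $S_f$.

To remove all other words, multiply each $b$ in the substitution by the
$Q\times Q$ transition matrix of its arrow in the automaton for templates. Then
apply the initial and final vectors of that automaton to the output. Every matrix
of order $m$ in the formula becomes a matrix of order $Qm$, with constant term
$M_0\otimes I_Q$.
\end{proof}

A \emph{representation} of $\Gamma$ is a space $W=\bigoplus_OW_O$ on which an arrow
from $O$ to $O'$ maps $W_O$ to $W_{O'}$ and kills the other summands. It gives a
module for the filled arrows,
\[
\widetilde W=\bigoplus_OW_O\otimes\C^{[\nu]^O}.
\]
A filled arrow acts on the first factor as its arrow does. On the second factor, it
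kills $\be_x$ if the value read differs from the one stored in $x$. Otherwise it
deletes the coordinate read and inserts the coordinate written. Subquotients of the
representation $W$ give subquotients of $\widetilde W$.

From now on, $W$ is the minimal module of $\gamma$. It is a representation of
$\Gamma$: the space $W_O$ is spanned by the series $u^{-1}\gamma$, where $u$ is a
path from $\emptyset$ to $O$, and these series are supported on paths from $O$ to
$\emptyset$.

\begin{lemma}\label{lem:minimal}
We have $\dim W\le d_0:=Qqk\,(2(k+1)^2)^k$, and $\widetilde W$ is the minimal
module of $S$.
\end{lemma}
\begin{proof}
Take $f(z)=1/(1-z)$ and use only the kept nodes. The series $\sum_i\Psi_i$ is a
coefficient of the module whose basis vectors record an index in $[q]$ and the last
$k$ nodes visited (or all of them, if there are fewer). By the proof of
Lemma~\ref{lem:reduce}, we obtain $\gamma$ by making the substitution there and
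keeping only the arrows filled with the value $1$. The resulting operators commute
with the permutations of the values $2,\dots,\nu$, which also fix the initial
vector. So we may restrict to the invariant vectors. Each orbit of sequences of at
most $k$ nodes has a member with values in $[k+1]$, and the bound follows.

Clearly $S$ is the coefficient of $\widetilde W$ with initial vector
$\gamma\in W_\emptyset$ and with evaluation at the empty word as final functional.
For a path $u$ from $\emptyset$ to $O$ and $x\in[\nu]^O$, some filling of $u$ sends
$\gamma$ to $u^{-1}\gamma\otimes\be_x$. Hence $\gamma$ generates $\widetilde W$.
Now let a vector have a component $\eta\otimes\be_x$ with $0\ne\eta\in W_O$. Choose
a path $u$ from $O$ to $\emptyset$ with $\eta(u)\ne0$. A suitable filling of $u$,
followed by the final functional, annihilates all other components and gives
$\eta(u)$. So no nonzero submodule is annihilated by that functional.
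\end{proof}

Let $J_0=J(d_0)$ be the constant of Lemma~\ref{lem:jacob}. It depends only on the
rule.

\begin{lemma}\label{lem:loop}
Suppose that a partition of $\{0,\dots,L\}$ in the support has an $r$-thick
(resp.\ intermittently $r$-thick) relay of length $J_0$. Then, for each $\nu$, there
is a closed path $w$ in $\Gamma$, of length between $1$ and $L$, that is not
nilpotent on $W$ and reads every colour of its initial vertex. Moreover, all its
vertices (resp.\ $J_0+1$ consecutive vertices) have at least $r$ colours.
\end{lemma}
\begin{proof}
Among such partitions of $\{0,\dots,L\}$, choose $\pi$ with the most blocks. Let
$u$ be a template for $\pi$ and the set $\cB$ of its relay. Every $\pi'$ in
\eqref{eq:gamma} has blocks with the same spans as those of $\cB$, and hence has a
relay of the same kind. So only $\pi'=\pi$ contributes, and $\gamma(u)\ne0$. In
particular, $u$ acts on $W$ as a nonzero operator. Apply Lemma~\ref{lem:jacob} to
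the $J_0$ pieces of $u$ between consecutive marks. It gives a subpath $w$, from one
mark to another, that is not nilpotent and is therefore closed. The other
properties follow from the definition of a relay.
\end{proof}

\begin{proposition}\label{prop:low1}
If $r\ge1$ and some partition in the support has an $r$-thick relay of length
$J_0$, then every rational formula for Katz centrality for $\omega$ has height
$\Omega(n^r)$.
\end{proposition}
\begin{proof}
Let $h$ be the height. By Lemmas~\ref{lem:reduce}, \ref{lem:minimal} and
\ref{lem:width}, $\widetilde W$ has width at most $Qh+1$. Let $w=w_1\cdots w_P$ be
as in Lemma~\ref{lem:loop}, and now denote its vertices by $O_0,\dots,O_P=O_0$.
Choose an eigenvector $\eta_0\in W_{O_0}$ of $w$ with nonzero eigenvalue, and put
$\eta_s=\eta_0w_1\cdots w_s$. For each filling $b$ of $w_s$, let a letter $(s,b)$
act on $\C^P\otimes\widetilde W$ as $E_{s-1,s}\otimes b$, where $E_{s-1,s}$ is a
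matrix unit with indices modulo $P$. Tensoring a chain with $\C^P$ shows that this
module has width at most $P(Qh+1)$. The same bound holds for its submodule with
basis
\[
\be_s\otimes\eta_s\otimes\be_x,\qquad 0\le s<P,\quad x\in[\nu]^{O_s}.
\]
We call $s$ the layer of this basis vector.

Order the basis by layer, and then lexicographically in $x$. Each letter sends each
basis vector to zero or to a nonzero multiple of a basis vector, which we call a
successor. It strictly preserves the order of those that it does not kill. For a
subspace $U$, let $\lead U$ be the set of leading basis vectors of its nonzero
elements. Then $|\lead U|=\dim U$, and $\lead U^+$ contains $\lead U$ and all
successors of its members.

Take a chain $(U_i)$ that witnesses the width bound. Let $i$ be the first index for
which $\lead U_i$ contains more than half of layer $0$. The set
$Z=\lead U_i^+\setminus\lead U_{i-1}$ has at most $P(Qh+1)$ elements. Start from a
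uniformly random basis vector in layer $0$ and go once around $w$, reading the
stored values and writing independent uniform ones. Each vector visited is uniform
in its layer, which has at least $\nu^r$ elements. Only layer $0$ is visited twice,
so the path meets $Z$ with probability at most $2|Z|\nu^{-r}$.

On the other hand, the two ends of the path are independent, because $w$ reads
every colour of $O_0$. With probability at least $1/4$, the path starts in
$\lead U_i$ and ends outside $\lead U_{i-1}$. Its first vector outside
$\lead U_{i-1}$ then belongs to $Z$. Hence $L(Qh+1)\ge\nu^r/8$, where $L$ does not
depend on $n$.
\end{proof}

\begin{proposition}\label{prop:low2}
Let $f$ be entire with all $c_L\ne0$. If $r\ge0$ and some partition in the support
has an intermittently $r$-thick relay of length $J_0$, then every formula for the
$(\omega,f)$-centrality has function order at least $\nu^r/(QJ_0)$.
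\end{proposition}
\begin{proof}
Let $w$ be as in Lemma~\ref{lem:loop}. It acts nontrivially on some composition
factor $W'$ of the representation $W$. We claim that $Y=\widetilde{W'}$ is simple.
Consider a nonzero vector of $Y$, with a component $\eta\otimes\be_x$ where
$0\ne\eta\in W'_O$. Since $W'$ is simple, there is a path $u$ from $O$ with
$\eta'=\eta uw\ne0$. The path $uw$ reads every colour of $O$, so every colour of its
final vertex is written along the way. For each assignment $x'$ at that vertex, a
suitable filling of $uw$ therefore maps our vector to $\eta'\otimes\be_{x'}$. These
vectors generate $Y$, because $\eta'$ generates $W'$. This proves the claim. Thus
$Y$ is a composition factor of the minimal module of $S$. By
Lemma~\ref{lem:reduce} and Theorem~\ref{thm:function}(a), it suffices to show that
$\delta(Y)\ge\nu^r/J_0$.

The path $w$ contains $J_0$ consecutive arrows whose ends have at least $r$
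colours, and their product is nonzero on $W'$. By Lemma~\ref{lem:jacob}, they
contain a closed path $y_1\cdots y_P$, $P\le J_0$, with an eigenvector
$\eta_0\in W'$ for an eigenvalue $\theta^P\neq0$. Denote its vertices by
$O_0,\dots,O_P=O_0$, and put $\eta_s=\eta_0y_1\cdots y_s$.

Define a matrix $\Lambda$, indexed by the pairs $(s,x')$ with $s\in\mathbb Z/P$ and
$x'\in[\nu]^{C\setminus O_s}$, as follows. For $s\in[P]$ and $x\in[\nu]^C$, the
entry in row $(s-1,x|_{C\setminus O_{s-1}})$ and column $(s,x|_{C\setminus O_s})$
is $y_s$ filled with the values of $x$. All other entries are zero. This is well
defined, since the row determines the value written and the column determines the
value read. The order of $\Lambda$ is at most $P\nu^{k+1-r}$. When $\Lambda$ is
evaluated on $Y$, it only transfers values between its own index and the memory of
$Y$. Consequently, for each $x\in[\nu]^C$,
\[
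\sum_{s=0}^{P-1}\theta^{-s}\,\be_{(s,\,x|_{C\setminus O_s})}\otimes\eta_s\otimes\be_{x|_{O_s}}
\]
is an eigenvector with eigenvalue $\theta$. These $\nu^{k+1}$ vectors are linearly
independent, so $\delta(Y)\ge\nu^r/P$.
\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm:main}
Let $\omega$ be a nondegenerate local rule with levels $\lambda$ and $\lambda^*$,
and suppose that no Taylor coefficient of $f$ vanishes. Consider formulae, in the
sense of Definition~\ref{def:formula}, that compute the $(\omega,f)$-centrality on
$n$ nodes, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] If $f$ is rational, the least height of a rational formula is
$\Theta(n^\lambda)$. This order is attained with inverses nested to a depth
independent of $n$.
\item[(ii)] If $f$ is entire, the least function order and the least height of a
formula are both $\Theta(n^{\lambda^*})$.
\item[(iii)] If $\alpha,\phi,\beta$ have rational entries, then $\lambda$ and
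$\lambda^*$ can be computed from them.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We can write $c_L=\alpha''X^L\beta''$ for a constant matrix $X$. Kronecker
products show that $c_L\omega(v)$ is a local rule of range $k$, and it has the same
support as $\omega$. So it is enough to treat Katz centrality, for which we apply
Propositions~\ref{prop:up1} and \ref{prop:low1}. When $\lambda=0$, we must also see
that the height is positive. Colouring the local partition $\pi(D_1(v),\dots,D_L(v))$
as above shows that the sets $D_s(v)$ of any sequence can be realized on $k+1$
nodes. Hence, for $n>k$, some $\Psi_i$ is not a polynomial.

(ii) Apply Propositions~\ref{prop:up2} and \ref{prop:low2}, noting that the height
is at least the function order.

(iii) By Propositions~\ref{prop:up1} and \ref{prop:low1}, for $r\ge1$ we have
$\lambda\ge r$ if and only if some partition in the support has an $r$-thick relay
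of length $J_0$. The number $J_0$ is computable. As in Lemma~\ref{lem:control}, we
can construct a weighted automaton over $\mathbb Q$ for the restriction of
$\hat\omega$ to the partitions with such a relay. It is nonzero if and only if it is
nonzero on a word shorter than its number of states \cite{BR}, which is decidable.
For $\lambda^*$, use Propositions~\ref{prop:up2} and \ref{prop:low2} with $f=\exp$.
\end{proof}

\begin{corollary}
For a nondegenerate local rule, Katz centrality has rational node-level formulae if
and only if the $2$-thick relays in the support have bounded length. Exponential
centrality has node-level formulae if and only if the intermittently $2$-thick
relays in the support have bounded length.
\end{corollary}

\begin{remark}
The constants in our construction can be large, and we have not tried to optimize
them. Part (i) does not decide whether matrix functions could lower the height when
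$f$ is rational.
\end{remark}

\section{Nonbacktracking and non-cycling centralities}\label{sec:nbt}

\subsection{Nonbacktracking $f$-centralities}

For nonbacktracking walks we can treat every $f$, with an explicit bound for each
underlying graph.

\begin{theorem}\label{thm:nbt}
Let $G=([n],E)$ be a connected simple graph of minimum degree at least two that is
not a cycle. Let $f$ be analytic at the origin and not rational. Every formula that
computes the nonbacktracking $f$-centrality of all undirected time-evolving
networks supported on $G$ has function order at least $|E|-n+1$.
\end{theorem}
\begin{proof}
Let $Y$ have a basis $\be_{ij}$ indexed by the oriented edges. For $y\in Y$, put
$\varphi_{jl}(y)=\sum_{i\sim j,\,i\ne l}y_{ij}$. Let the letter of the edge
$\{j,l\}$ act by
\[
y\mapsto\varphi_{jl}(y)\,\be_{jl}+\varphi_{lj}(y)\,\be_{lj}.
\]
The matrix $\bone\bone^T-I$ is invertible in every order at least two. So, if
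$y\ne0$, some $\varphi_{jl}(y)$ is nonzero. The word of a nonbacktracking walk of
length at least two that begins with $jl$ sends $y$ to $\varphi_{jl}(y)$ times the
basis vector of its last edge. Under our hypotheses on $G$ the Hashimoto matrix is
irreducible \cite{KS}, so every oriented edge occurs as such a last edge. Hence $Y$
is simple.

Take the initial vector $y_{ij}=1/(\deg j-1)$, on which every $\varphi_{jl}$ equals
$1$, and take the sum of the coordinates as final functional. The resulting
coefficient $S$ counts, at each nonempty word, the nonbacktracking walks with that
sequence of edges. Thus $S$ is nonzero on words of every length, and $S_f$ differs
from $\sum_i\Psi_i$ by a constant.

The sum of all letters acts as the Hashimoto matrix. It fixes every $y$ with
$y_{ij}=-y_{ji}$ and $\sum_{i\sim j}y_{ij}=0$ for all $j$, because then
$\varphi_{jl}(y)=-y_{lj}=y_{jl}$. These vectors form the cycle space of $G$. So
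$\delta(Y)\ge|E|-n+1$, and Theorem~\ref{thm:function}(b) applies.
\end{proof}

The edge-level formula has function order $2|E|$. On graphs of large average degree
it is therefore optimal up to a factor close to two.

\begin{corollary}
Nonbacktracking $f$-centrality has node-level formulae if and only if $f$ is
rational. Otherwise, for $n\ge4$, the function order is at least $\binom{n-1}{2}$.
\end{corollary}
\begin{proof}
If $f$ is rational, then $c_L\omega(v)$ is a local rule of range two. Either its
series are polynomials, or Lemma~\ref{lem:levels} and Proposition~\ref{prop:up1}
apply. If $f$ is not rational, apply Theorem~\ref{thm:nbt} to the complete graph.
\end{proof}

\subsection{Other rules}

For unconstrained walks the support consists of the partitions into singletons, so
$\lambda=\lambda^*=1$. By Lemma~\ref{lem:levels}, every nondegenerate rule of range
two has $\lambda\le1$. For example, Katz centrality remains node-level if we allow
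at most three backtracks in any hundred consecutive steps. Penalizing longer
returns has a different effect.

\begin{corollary}\label{cor:cycle}
Let $k\ge2$ and $\omega(v)=\prod_s\prod_{d\in D_s(v)}\theta_d$, where
$\theta_1,\dots,\theta_k\in\C$ and $\theta_k\ne1$. Then $\lambda=k-1$ and
$\lambda^*=k$.
\end{corollary}
\begin{proof}
The upper bounds are in Lemma~\ref{lem:levels}. If every block of $\pi$ is an
arithmetic progression of difference $k$, then only one $F$ contributes to
\eqref{eq:expand}, and $\hat\omega(\pi)=(\theta_k-1)^{L+1-|\pi|}\ne0$.

Start from the residue classes modulo $k$, and cut the link between $s$ and $s+k$
whenever $k+1$ divides $s$. The resulting blocks have diameter at most $k^2$. The
gaps $(s,s+k)$ are disjoint, so away from the ends at least $k-1$ blocks are open
at each position. Marks at distance $k^2+1$ give arbitrarily long $(k-1)$-thick
relays.

For $\lambda^*$, take $J+2$ consecutive intervals of $J+2k$ positions and split
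each into its residue classes. Mark the first position of every interval except the
first, and let $\cB$ consist of the blocks of the $J$ middle intervals.
\end{proof}

Taking $k=2$ shows that the Katz formula of \cite{NVW} has optimal height among
rational formulae, up to a constant factor. Taking $k=3$ shows that walks which
avoid both backtracks and triangles \cite{AHN20} have no rational node-level Katz
formula. In general, however, the range does not determine the level.

\begin{example}
Require $v_s\ne v_{s-k}$ only at even $s\ge k$. The support consists of the
partitions generated by arbitrary sets of the links $\{s-k,s\}$ with $s$ even. For
$k=3$, use all links. The blocks have at most two elements, and away from the ends
each position lies strictly inside a link. Hence $\lambda=2$. For $k=4$, an even
position $s$ is $2$-covered only if the link $\{s-2,s+2\}$ is present and its block
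is in $\cB$. In a long $2$-thick relay these links would form a block open at two
marks. Since the partitions into singletons are in the support, $\lambda=1$. So the
rule with the longer memory has a rational node-level Katz formula, and the one
with the shorter memory does not.
\end{example}

\appendix

\section{Lower bounds for noncommutative power series}\label{app}

\subsection{Modules and coefficients}\label{app:modules}

Let $\cF$ be the free algebra over $\C$ on a finite set of letters. We regard a
series $S=\sum_wS(w)w$ as a linear functional on $\cF$, and we put
$S_f=\sum_wc_{|w|}S(w)w$. A \emph{module} $(V,\rho)$ is a right $\cF$-module, of any
dimension. Vectors are rows, and maps are composed from left to right. A
\emph{coefficient} of $V$ is a series $w\mapsto\alpha\rho(w)\beta$, where
$\alpha\in V$ and $\beta\in V^*$.

The series themselves form a module, in which $u$ sends $S$ to the series
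$u^{-1}S:w\mapsto S(uw)$. The submodule generated by $S$ is its \emph{minimal
module}. If $S$ is a coefficient of $V$, then its minimal module is the quotient of
$\alpha\rho(\cF)$ by the largest submodule annihilated by $\beta$. In particular, it
is a subquotient of $V$, and it is isomorphic to $V$ if $V$ is simple and $S\ne0$.
These facts hold over any field; see \cite{BR}.

The following is a weak form of a theorem of Jacob \cite{Jacob}.

\begin{lemma}\label{lem:jacob}
For every $d$ there is a computable $J=J(d)$ with the following property. If
operators on a space of dimension at most $d$ satisfy $X_1\cdots X_J\ne0$, then
some product $X_iX_{i+1}\cdots X_j$ is not nilpotent.
\end{lemma}
\begin{proof}
Colour each pair $i<j$ by the rank of $X_{i+1}\cdots X_j$. For $J$ large, Ramsey's
theorem gives $2^d+1$ adjacent subproducts $Y_1,Y_2,\dots$ such that all
$Y_i\cdots Y_j$ have the same rank $r\ge1$. The $r$-th exterior power of $Y_i$ is
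then a column $x_i$ times a row $y_i$, with $y_ix_{i+1}\ne0$. If all
$Y_i\cdots Y_j$ were nilpotent, then $y_jx_i=0$ for $i\le j$. The $x_i$ would be
linearly independent in a space of dimension at most $2^d$, which is impossible.
\end{proof}

\subsection{Rational formulae}

For a subspace $U$ of a module, put $U^+=U+\sum_aU\rho(a)$, where $a$ runs over the
letters.

\begin{definition}[Width]
A finite-dimensional module $V$ has \emph{width} at most $h$ if there is a chain of
subspaces $0=U_0\subseteq\dots\subseteq U_p=V$ with
$\dim U_i^+-\dim U_{i-1}\le h$ for all $i$.
\end{definition}

Taking intersections and images of a chain shows that width does not increase on
passing to a subquotient. Concatenating chains shows that the width of $V$ is at
most the larger of the widths of a submodule and of the corresponding quotient.

\begin{lemma}\label{lem:width}
If $S$ has a rational formula of height $h$, then its minimal module has width at
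most $h+1$.
\end{lemma}
\begin{proof}
We show by induction that $S$ lies in a finite-dimensional module of series of
width at most $h+1$. For letters and constants, use $\operatorname{span}(1,a)$. If
$S\in V$ and $S'\in V'$, then $S+S'\in V'+V$ and $SS'\in V'+VS'$. Both spaces are
extensions of a quotient of $V$ by $V'$, since
$a^{-1}(XS')=(a^{-1}X)S'+X(1)\,a^{-1}S'$.

After multiplying by a constant matrix, an inverse has the form $(I-M)^{-1}$, where
$M$ has order $m$ and zero constant term. Let $V$ contain the entries of $M$, and
let $(U_i)$ be a chain in $V$ of width $h'$. Let $x_1,\dots,x_m$ be a column of the
inverse, and let $Z$ be their span. Write $X^\circ=X-X(1)$. For $X\in V$,
\[
a^{-1}(X^\circ x_l)=(a^{-1}X)x_l\in(a^{-1}X)^\circ x_l+Z,\qquad
a^{-1}x_j=\sum_l(a^{-1}M_{jl})x_l .
\]
So $Z+\sum_lV^\circ x_l$ is a module. Consider the subspaces
$\sum_{j<l}V^\circ x_j+U_i^\circ x_l$, in lexicographic order of $(l,i)$, followed
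by the whole module. By the first identity, this chain has width at most $h'+m$.
\end{proof}

\subsection{Formulae with matrix functions}

Let $(Y,\mu)$ be a simple module of finite dimension $d$, on which some letter acts
nontrivially. By Burnside's theorem, the matrices $\mu(w)$ of the nonempty words
span $\C^{d\times d}$.

\begin{definition}
Let $\delta(Y)$ be the supremum of the ratios $e/p$ for which there is a
$p\times p$ matrix $\Lambda$ of homogeneous linear forms in the letters such that
the $pd\times pd$ matrix $\mu(\Lambda)$ has a nonzero eigenvalue of geometric
multiplicity at least $e$.
\end{definition}

The idea is that $S_f$ involves all the rescaled modules $\mu_z(a)=z\mu(a)$ at
once. Sums, products and inverses cannot create such a one-parameter family. A
matrix function of order $m$ can, but only through a perturbation of rank $m$.

Let $\fp$ be the kernel of $\mu_z:\cF\to\C[z]^{d\times d}$. It is a homogeneous
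ideal. It is also prime: if $q,q'\notin\fp$, then $qwq'\notin\fp$ for some word $w$,
by the spanning property. Call a series \emph{tame} if it is a coefficient of a
module annihilated by some $q\notin\fp$.

\begin{lemma}\label{lem:tame}
Every series computed by a formula of function order less than $\delta(Y)$ is tame.
\end{lemma}
\begin{proof}
Letters and constants are coefficients of modules annihilated by all words of
length two, and some such word is not in $\fp$. Suppose that $S$ and $S'$ are tame,
so that their minimal modules $V$ and $V'$ are annihilated by some
$q,q'\notin\fp$. As in Lemma~\ref{lem:width}, $S+S'$ and $SS'$ lie in extensions of
a quotient of $V$ by $V'$. These are annihilated by every $qwq'$, so $S+S'$ and
$SS'$ are tame. It remains to treat a matrix $M$ of order $m$ with tame entries.

\emph{Step 1: a module for the resolvent.} Taking a direct sum, we find a module
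$(V,\rho)$ annihilated by some $q\notin\fp$, and maps $\mathsf A:\C^m\to V$ and
$\mathsf B:V\to\C^m$, such that $M-M_0=\sum_w\mathsf A\rho(w)\mathsf B\,w$. In
particular, $\mathsf{AB}=0$. For a step $g(M)$, let $\xi$ be an indeterminate and
put $\cO=\C[\xi,1/\det(\xi I-M_0)]$. For an inverse, put $\xi=0$ and $\cO=\C$. Define
\[
R=(\xi I-M_0)^{-1},\qquad
\rho_\xi(a)=(I+\mathsf BR\mathsf A)\rho(a)\in\End(V)\otimes\cO .
\]
The Neumann series gives
\[
(\xi I-M)^{-1}=R+\sum_wR\mathsf A\,\rho_\xi(w)\,\mathsf BR\;w .
\]
By Cauchy's formula, $g(M)$ is obtained by applying a linear functional
$\cO\to\C$ to every coefficient. So in both cases the new entries are, up to
constants, coefficients of the module $(V\otimes\cO,\rho_\xi)$. They are tame unless
\begin{equation}\label{eq:ker}
\ker\rho_\xi\subseteq\fp .
\end{equation}
We assume \eqref{eq:ker}, and we show that the step is a matrix function with
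$m\ge\delta(Y)$.

\emph{Step 2: specializing $\xi$.} Let $K$ be an algebraic closure of $\C(z)$, and
let $Y_z=(K^d,\mu_z)$, a simple module over $\cF_K=\cF\otimes K$. Choose a nonempty
word $w$ such that $b=qw$ has $\operatorname{tr}\mu_z(b)\ne0$. This trace is
divisible by $z$, so $\mu_z(b)$ has an eigenvalue $\vartheta\in K\setminus\C$, which
is transcendental over $\C$. Choose a row $y\ne0$ with $y\mu_z(b)=\vartheta y$, and
a column $y'$ with $\mu_z(b)y'\ne0$.

Since $\rho(b)=0$, we have $\rho_\xi(b)=\sum_i\varphi_iv_i\otimes o_i$, a finite sum
with $\varphi_i\in V^*$, $v_i\in V$ and $o_i\in\cO$. Let
$\mathcal N=\operatorname{span}\{\varphi_iv_j\}\otimes\cO$. This is a free
$\cO$-module of finite rank that contains $\rho_\xi(b\cF b)$. It is invariant under
the operator $\mathsf b$ of left multiplication by $\rho_\xi(b)$. By
\eqref{eq:ker}, the rule
\[
\psi\big(\rho_\xi(bxb)\big)=y\,\mu_z(bxb)\,y',\qquad x\in\cF,
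\]
defines a $\C$-linear map to $K$, and $\psi(\mathsf bX)=\vartheta\psi(X)$. As a
module over the polynomial ring $\C[\vartheta]$, the field $K$ is divisible and
hence injective. So $\psi$ extends to $\mathcal N$ with the same property. Extend it
further, $K$-linearly, to $\mathcal N\otimes_\C K$. It vanishes on the image of
$\vartheta I-\mathsf b$, and therefore on all multiples of
\[
\chi=\det(\vartheta I-\mathsf b)\in\cO_K:=\cO\otimes_\C K .
\]
We have $\chi\ne0$, because $\vartheta$ is transcendental.

Now $\rho_\xi(bxb)=\sum_{i,j}\varphi_iv_j\otimes o_io_j\,(v_i\rho_\xi(x)\varphi_j)$.
Thus the nonzero coefficient $x\mapsto y\mu_z(bxb)y'$ of $Y_z$ is a finite sum of
coefficients of the $\cF_K$-module $V\otimes\cO_K/(\chi)$. For an inverse,
$\cO_K=K$ and this module is zero, a contradiction. For a matrix function,
$\cO_K/(\chi)$ has a finite filtration with factors
$\cO_K/(\xi-\xi_0)\cong K$, where $\xi_0\in K$. Since $Y_z$ is simple, it is a
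subquotient of one of the corresponding modules
\[
(V\otimes K,\rho'),\qquad \rho'(a)=(I+\mathsf BR'\mathsf A)\rho(a),\quad
R'\in K^{m\times m}.
\]

\emph{Step 3: comparing ranks.} By Step 2, there are $K$-linear maps
$\mathsf P:K^d\to V\otimes K$ and $\mathsf Q:V\otimes K\to K^d$ with
$\mu_z(x)=\mathsf P\rho'(x)\mathsf Q$ for all $x\in\cF_K$. Choose
$b'\in\cF_Kb\cF_K$ with $\mu_z(b')=I$, and replace $\mathsf Q$ by
$\rho'(b')\mathsf Q$. This preserves the identity. Moreover, $\rho'(b')$ is a finite
$K$-linear combination of operators $\varphi v$ with $\varphi\in V^*$ and $v\in V$.
It follows that the entries of all the matrices $\mathsf PX\mathsf Q$,
$X\in\End_\C(V)$, lie in one finite-dimensional $\C$-subspace of $K$.

Let $\Lambda$ be a $p\times p$ matrix of linear forms, and let $\mu(\Lambda)$ have
$e$ independent eigenvectors for an eigenvalue $\theta\ne0$. Let these be the rows
of a complex matrix $\mathsf P_0$, and let $\mathsf Q_0$ be a complex right inverse.
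Put $\mathsf P_1=\mathsf P_0(I_p\otimes\mathsf P)$ and
$\mathsf Q_1=(I_p\otimes\mathsf Q)\mathsf Q_0$. Over $K[[\varepsilon]]$, with
$u=1-z\theta\varepsilon$, we have
\[
\mathsf P_1\big(I-\varepsilon\rho'(\Lambda)\big)^{-1}\mathsf Q_1=u^{-1}I_e .
\]
Let $\mathsf G$ be the left-hand side with $\rho$ in place of $\rho'$. The operator
$\rho'(\Lambda)-\rho(\Lambda)$ has rank at most $pm$. By the resolvent identity, so
does $u^{-1}I_e-\mathsf G$.

Let $\mathcal R\subset K[[\varepsilon]]$ be the ring of series whose coefficients
span a finite-dimensional space over $\C$. It contains $u$ and the entries of
$\mathsf G$, but it does not contain $u^{-1}=\sum_j(z\theta)^j\varepsilon^j$. Since
$\det(I_e-u\mathsf G)\in1+u\mathcal R$, this determinant is nonzero. Hence
$e\le pm$, and so $\delta(Y)\le m$.
\end{proof}

\begin{theorem}\label{thm:function}
Let $S$ have a finite-dimensional minimal module with $Y$ as a composition factor.
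Assume one of the following.
\begin{enumerate}
\item[(a)] $f$ is entire and all $c_L$ are nonzero.
\item[(b)] $f$ is not rational, the minimal module of $S$ is $Y$, and $S$ is nonzero
on some word of each length.
\end{enumerate}
Then every formula for $S_f$ has function order at least $\delta(Y)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:tame}, it suffices to show that $S_f$ is not tame. There is a
multilinear polynomial whose values on $\C^{d\times d}$ are scalar and not all zero
(Formanek and Razmyslov; see \cite{Rowen}). Evaluating it at nonempty words shows
that $\mu_z(\cF)$ contains $z^{P_0}I$ for some $P_0\ge1$. So
$\mu_z(\cF)\cong\cF/\fp$ is infinite-dimensional, and it is a finitely generated
torsion-free module over $\C[z^{P_0}]$. Inverting the nonzero elements of
$\C[z^{P_0}]$ gives a finite-dimensional prime algebra, which is simple. Therefore
every nonzero ideal of $\mu_z(\cF)$ contains a nonzero element of $\C[z^{P_0}]I$,
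and has finite codimension.

Let $\sigma$ be the action on the minimal module of $S$, and let
$\fp_1,\dots,\fp_\ell$ be the ideals defined like $\fp$ for its composition factors.
None is strictly contained in $\fp$. Indeed, all proper quotients of $\cF/\fp_i$ are
finite-dimensional, by the preceding paragraph or because $\cF/\fp_i=\C$. Since
$\fp$ is prime, the product of those $\fp_i$ that differ from $\fp$ is not contained
in $\fp$. This product is a homogeneous ideal. Hence it contains a homogeneous
element $\zeta$ with $\mu(\zeta)=I$, whose degree $P$ is a positive multiple of
$P_0$.

Suppose that $S_f$ is tame. Then it vanishes on $\cF q\cF$ for some $q\notin\fp$. It
also vanishes on the homogeneous ideal $\ker\sigma_z$. The image of $\cF q\cF$ under
$\mu_z$ contains a nonzero polynomial in $z^{P_0}$, and therefore also a nonzero
polynomial $p(z^P)$. Thus $p(\zeta)\in x+\cF q\cF$ for some $x\in\fp$. The element
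$\zeta x$ lies in every $\fp_i$, so $(\zeta x)^\ell\in\ker\sigma_z$. It follows that
$S_f$ vanishes on the ideal generated by $(\zeta p(\zeta))^\ell$. For all words $u$
and $u'$, the sequence
\[
S_f(u\zeta^ju')=c_{|uu'|+jP}\,S(u\zeta^ju'),\qquad j\ge0,
\]
therefore satisfies a linear recurrence, and its generating function is rational.

In case (a), note that $\sigma(\zeta)$ is not nilpotent. By minimality, there are
$u$ and $u'$ with $S(u\zeta^ju')\ne0$ for infinitely many $j$. These numbers grow at
most exponentially. So the generating function is entire and is not a polynomial, a
contradiction. In case (b), $S(u\zeta^j)=S(u)$. Choosing $u$ of each length
$0,\dots,P-1$ with $S(u)\ne0$ shows that $f$ is rational, again a contradiction.
\end{proof}

\end{document}
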